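\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\shortsection}[1]{\vspace{1ex}\noindent{\bf #1.}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\artanh}{artanh}

\title{Beyond Half Spaces: A Stronger Gaussian Isoperimetric\\ Inequality for $\ell_p$-Norm Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Isoperimetric inequalities limit how robust a classifier can be. \citet{pze} proved one for non-spherical Gaussian measures and $\ell_p$-norms. Once its constant is given the classical optimal value, their bound is attained by a half space, so any further improvement has to use the shape of the set. We show that for every $p>2$, the Gaussian distribution function $\Phi$ in this bound can be replaced, with no loss in the radius, by a steeper function $\Phi_k$ that describes the growth of $k$ disjoint half spaces. The value of $k$ depends on the number $N$ of coordinates over which the boundary of the set is spread. It is a positive power of $N$ for all covariance matrices below a sharp correlation threshold. For weaker correlations and sets of measure near $0$ or $1$ it is $N^{1-o(1)}$, and this exponent is optimal. In that range, our result asymptotically solves the concentration problem for translation-invariant sets under stationary Gaussian measures.
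\end{abstract}

\section{Introduction}

An input can be turned into an adversarial example exactly when it lies within distance $\epsilon$ of the classifier's error region. A lower bound on the measure of $\epsilon$-expansions is therefore a lower bound on the adversarial risk of every imperfect classifier \citep{mdm}. For the Gaussian measure $\nu$ with covariance $\Sigma$ and the $\ell_p$-norm with $p\ge2$, the main theorem of \citet{pze} states that every measurable set $\cE$ satisfies
\begin{equation}\label{eq:pze}
\nu(\cE_\epsilon)\ge\Phi\big(\Phi^{-1}(\nu(\cE))+\epsilon/\|\Sigma^{1/2}\|_p\big).
\end{equation}
They showed that half spaces attain this bound in two special cases, and used half spaces to estimate the concentration of image datasets.

When $p>2$ and $\Sigma$ is the identity, the optimal half space depends on a single pixel. Many error regions cannot have this form. For example, if a classifier and the ground truth are both unchanged by cyclic shifts of the image, then all pixels play the same role in the error region. In this work, we strengthen \eqref{eq:pze} so that it accounts for the number of pixels that a set involves.

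\shortsection{Contributions}
We prove the inequality
\[
\nu(\cE_\epsilon)\ge\Phi_k\big(\Phi_k^{-1}(\nu(\cE))+\epsilon/\sigma\big),
\]
where $\sigma\le\|\Sigma^{1/2}\|_p$ is the classical optimal constant, $\Phi_1=\Phi$, and the right side increases with $k$ (Theorem~\ref{thm:main}). Suppose that $p>2$ and that the boundary of $\cE$ is spread over $N$ coordinates, with $N$ large. Then $k$ can be taken to be a positive power of $N$, for sets of any measure and for every radius, provided that $\|\Sigma\|_2/\sigma^2\le N^\gamma$ for some $\gamma<1-2/p$. If $\gamma$ is small and the measures involved are near $0$ or $1$, then $k$ can be taken to be $N^{1-\eta}$ for any fixed $\eta>0$. The threshold $1-2/p$ and the exponent $1$ are both optimal (Remark~\ref{rem:opt}). For translation-invariant sets in $\RR^n$, we obtain upper and lower bounds on the concentration function that differ only in using $k=n$ and $k=n^{1-\eta}$ (Theorem~\ref{thm:inv}). In particular, small invariant sets of fixed measure grow at the exponential rate $\sqrt{2\log n}/\sigma$, with the same sharp leading constant for all $p>2$.

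\shortsection{Related Work}
Replacing $\|\Sigma^{1/2}\|_p$ by $\sigma$ in \eqref{eq:pze} is a standard consequence of the theorem of \citet{borell} and \citet{st}, and we claim no novelty for it. \citet{bj} added to the Euclidean inequality a remainder that measures the distance to the nearest half space. Their remainder is dimension-free, so it does not give a rate that grows with $N$.

The principle that a set with no influential coordinate has a large boundary goes back to \citet{kkl}. The closest result to ours is due to \citet[Theorem 1.8]{kms}. They proved that a set of standard Gaussian measure $\alpha$ that is invariant under a transitive permutation group has $\ell_\infty$-boundary at least $c\,\alpha(1-\alpha)\sqrt{\log n}$, and they asked about non-product measures. \citet{cel} gave a semigroup treatment for hypercontractive measures. \citet{rv} proved an influence inequality for monotone sets and correlated Gaussians, with the same prefactor $1/\|\Sigma^{1/2}\|_\infty$ as in \eqref{eq:pze}. On the discrete cube, \citet{eg} proved a version for the Euclidean gradient, whose Gaussian analogue gives the order $\sqrt{\log n}$ for finite $p$ and spherical covariance. These influence inequalities lose a constant factor in the rate of expansion, so they do not imply \eqref{eq:pze}. \citet{rossignol} obtained a constant that is sharp for small sets under sparse Bernoulli product measures. \citet{chatterjee} and \citet{tanguy} studied the related superconcentration of maxima of correlated Gaussians. A different link between shift invariance and adversarial vulnerability, through margins, appears in \citet{singla}.

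Our proof builds on two earlier ideas. The first is to combine the local form of Bobkov's inequality with hypercontractivity, as in van Handel's proof of the Eldan--Gross inequality \citep{rosenthal,iz}. The second is the semigroup proof of Buser's inequality by \citet{ledoux94}. We develop forms of both arguments that do not lose the leading constant, and that allow correlations and finite $p$.

\shortsection{Notation}
Throughout, $2\le p\le\infty$ and $1/p+1/q=1$. For a matrix, $\|\cdot\|_p$ is the induced norm from $\ell_p$ to $\ell_p$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The function $U=\varphi\circ\Phi^{-1}$ is concave on $[0,1]$, symmetric about $1/2$, and zero at the endpoints. The $\epsilon$-expansion of $\cE\subseteq\RR^n$ is $\cE_\epsilon=\{x:\|x-x'\|_p\le\epsilon\text{ for some }x'\in\cE\}$. Logarithms are natural, $x_+=\max\{x,0\}$, and $\log_+x=(\log x)_+$.

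\section{Preliminaries}\label{sec:prelim}

Let $\nu$ be the probability measure of $\mathcal N(\theta,\Sigma)$ on $\RR^n$, with $\Sigma$ positive definite. If a classifier has error region $\cE$, then its risk is $\nu(\cE)$ and its adversarial risk is $\nu(\cE_\epsilon)$. The concentration problem is to minimize the second quantity subject to a lower bound on the first. Our bounds use two parameters of the covariance and one parameter of the set.

\begin{definition}[Scale and Correlation Number]
The \emph{scale} and the \emph{correlation number} of $\Sigma$ with respect to $\ell_p$ are
\[
\sigma=\max_{\|w\|_q=1}\sqrt{w^\top\Sigma w}
\qquad\text{and}\qquad
\kappa=\|\Sigma\|_2/\sigma^2 .
\]
\end{definition}

By duality, $\sigma$ is the norm of $\Sigma^{1/2}$ from $\ell_2$ to $\ell_p$. Since $\|x\|_p\le\|x\|_2$, we have $\sigma\le\|\Sigma^{1/2}\|_p$. For $p=\infty$, $\sigma^2$ is the largest variance of a coordinate. The inequalities $\|w\|_2\le\|w\|_q\le n^{1/2-1/p}\|w\|_2$ give
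\begin{equation}\label{eq:kappa}
1\le\kappa\le n^{1-2/p}.
\end{equation}

For a nonempty set $\cE$, let $d(x)$ be the $\ell_p$-distance from $x$ to $\cE$. The function $d$ is $1$-Lipschitz and decreases at unit speed towards a nearest point of the closure of $\cE$. Hence
\begin{equation}\label{eq:eikonal}
\sum_{i=1}^n|\partial_id|^q=1\quad\text{almost everywhere on }\{d>0\}.
\end{equation}
For finite $p$, the term $|\partial_id|^q$ equals $|z_i|^p/\|z\|_p^p$, where $z$ is the shortest perturbation that reaches the closure of $\cE$. It is the share of the adversary's budget that is spent on coordinate $i$.

\begin{definition}[Spread]\label{def:spread}
Let $N\ge1$. A nonempty set $\cE$ is \emph{$N$-spread up to distance $\epsilon$} if, for every $i$ and all $0<t<t'<\epsilon$,
\[
\int_{\{t<d<t'\}}|\partial_id|^q\,d\nu\le\frac1N\,\nu(t<d<t').
\]
\end{definition}

Every nonempty set is $1$-spread. Suppose that $\nu$ and $\cE$ are invariant under a group of coordinate permutations. Then the integral above is constant as $i$ ranges over an orbit, so by \eqref{eq:eikonal} the set $\cE$ is $N$-spread at all distances, where $N$ is the size of the smallest orbit. For a transitive group, $N=n$.

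\section{Strengthening the Gaussian Isoperimetric Inequality}\label{sec:main}

We start with the best bound that depends on $\cE$ only through its measure.

\begin{lemma}[Gaussian Isoperimetric Inequality; \citealp{borell,st}]\label{lem:gii}
For every measurable $\cE$ and $\epsilon\ge0$, we have $\nu(\cE_\epsilon)\ge\Phi(\Phi^{-1}(\nu(\cE))+\epsilon/\sigma)$. Equality holds for a half space whose normal vector attains the maximum defining $\sigma$.
\end{lemma}

This is the Euclidean statement after a change of variables, because $\Sigma^{1/2}$ maps the Euclidean ball of radius $\epsilon/\sigma$ into the $\ell_p$-ball of radius $\epsilon$. To go further, we replace $\Phi$ by a family of steeper functions.

\begin{definition}[$k$-Fold Gaussian Profile]
For real $k\ge1$, let $\Phi_k$ be the distribution function given by
\[
\Phi_k(x)=k\,\Phi\big(x+\Phi^{-1}(\tfrac1{2k})\big)\quad\text{and}\quad\Phi_k(-x)=1-\Phi_k(x)\qquad\text{for }x\le0.
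\]
We write $R_k(\alpha,t)=\Phi_k(\Phi_k^{-1}(\alpha)+t)$ for $t\ge 0$.
\end{definition}

Thus $\Phi_1=\Phi$. While its value is at most $1/2$,
\[
R_k(\alpha,t)=k\,\Phi\big(\Phi^{-1}(\alpha/k)+t\big).
\]
This is how $k$ half spaces of measure $\alpha/k$ would grow if they did not overlap. The function $a(t)=R_k(\alpha,t)$ solves
\begin{equation}\label{eq:ode}
a'=k\,U\big(\min\{a,1-a\}/k\big).
\end{equation}
Since $U$ is strictly concave, $R_k(\alpha,t)$ is strictly increasing in $k$ for $0<\alpha<1$ and $t>0$.

\begin{theorem}[$k$-Fold Gaussian Isoperimetric Inequality]\label{thm:main}
Let $2<p\le\infty$, let $\nu$ be the probability measure of $\mathcal N(\theta,\Sigma)$, and let $\cE$ be a measurable set that is $N$-spread up to distance $\epsilon>0$. Then
\begin{equation}\label{eq:main}
\nu(\cE_\epsilon)\ge\Phi_k\big(\Phi_k^{-1}(\nu(\cE))+\epsilon/\sigma\big)
\end{equation}
always holds with $k=1$, and it holds with the following larger values of $k$.
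\begin{enumerate}
\item[(a)] For every $\gamma\in(0,1-2/p)$ there are $c>0$ and $N_0$, depending only on $p$ and $\gamma$, such that \eqref{eq:main} holds with $k=N^{c}$ whenever $N\ge N_0$ and $\kappa\le N^\gamma$.
\item[(b)] For every $\eta\in(0,1)$ there are $\gamma_0,\alpha_0\in(0,1/2)$ and $N_0$, depending only on $p$ and $\eta$, such that \eqref{eq:main} holds with $k=N^{1-\eta}$ whenever $N\ge N_0$, $\kappa\le N^{\gamma_0}$, and either $\nu(\cE_\epsilon)\le\alpha_0$ or $\nu(\cE)\ge1-\alpha_0$.
\end{enumerate}
\end{theorem}

Each case of \eqref{eq:main} implies \eqref{eq:pze}. The constants do not depend on $n$, $\Sigma$, $\epsilon$ or $\nu(\cE)$. No monotonicity or convexity of $\cE$ is assumed, and there is no condition on the smallest eigenvalue of $\Sigma$ or on the pattern of its entries. The proof is in Appendix~\ref{app:main}.

\begin{remark}\label{rem:opt}
Theorem~\ref{thm:main} is optimal in three respects, which we verify in Appendix~\ref{app:opt}. First, the exponent $1-\eta$ in (b) cannot be replaced by any number larger than $1$. Second, (a) is false for $\gamma=1-2/p$: at this threshold no $k>1$ is possible in general. The same is true when $p=2$. Third, (b) needs a restriction on the measure, since for $\nu(\cE)=1/2$ one cannot go beyond $k=N^{(\log2)^2+o(1)}$.
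\end{remark}

\section{Measuring Invariant Concentration using Unions of Half Spaces}\label{sec:inv}

Let $\Gamma$ be a transitive group of coordinate permutations that preserves $\nu$. The main example is the group of the $n$ cyclic translations of an image with $n$ pixels, with $\nu$ stationary. For $0<\alpha<1$, define the invariant concentration function
\[
h_\Gamma(\alpha,\epsilon)=\inf\big\{\nu(\cE_\epsilon):\ \cE\text{ is $\Gamma$-invariant and }\nu(\cE)\ge\alpha\big\}.
\]
If the ground truth is invariant, this is the least adversarial risk of an invariant classifier with risk at least $\alpha$. The next theorem is proved in Appendix~\ref{app:inv}.

\begin{theorem}[Concentration of Invariant Sets]\label{thm:inv}
Let $2<p\le\infty$, and take the constants from the corresponding parts of Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] If $n\ge N_0$ and $\kappa\le n^\gamma$, then for some $c_1=c_1(p,\gamma)>0$ and all $\alpha$ and $\epsilon$,
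\[
1-h_\Gamma(\alpha,\epsilon)\le\alpha^{-1}\exp\big(-c_1\epsilon\sqrt{\log n}/\sigma\big).
\]
\item[(b)] Suppose that $|\Gamma|=n\ge N_0$ and $\kappa\le n^{\gamma_0}$. If $R_n(\alpha,\epsilon/\sigma)\le\alpha_0$ or $\alpha\ge1-\alpha_0$, then
\[
R_{n^{1-\eta}}(\alpha,\epsilon/\sigma)\le h_\Gamma(\alpha,\epsilon)\le R_n(\alpha,\epsilon/\sigma).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The upper bound in (b) comes from the union of all translates of one optimal half space, or from its complement. To compare the bounds, fix $\alpha$ and $t>0$ with $\alpha e^t<\alpha_0$, and let $\epsilon=t\sigma/\sqrt{2\log n}$. As $n\to\infty$, the two sides of (b) tend to $\alpha e^{t\sqrt{1-\eta}}$ and $\alpha e^t$, while the bounds in \eqref{eq:pze} and Lemma~\ref{lem:gii} tend to $\alpha$. For fixed $\alpha$ and $\epsilon/\sigma>0$, part (a) shows that the best robustness of an invariant classifier with risk at least $\alpha$ tends to zero. Without invariance, the best robustness is $1-R_1(\alpha,\epsilon/\sigma)$ in every dimension.
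\end{remark}

\section{Conclusion}

For $p>2$, a set whose boundary is spread over many coordinates expands at least as fast as many disjoint half spaces, as long as the correlations are below the threshold in \eqref{eq:kappa} by a power of $N$. A search over single half spaces can therefore greatly overestimate the robustness available to invariant classifiers. Our results concern Gaussian data and large $N$, and we make no numerical claim about image benchmarks. We have not determined the best exponent of $N$ for sets of intermediate measure, or for correlation numbers between $N^{\gamma_0}$ and $N^{1-2/p}$.

\appendix

\section{Proofs of the Results in Section~\ref{sec:main}}\label{app:main}

Translating and rescaling $\RR^n$ changes neither $\kappa$ nor $N$, so in proving Theorem~\ref{thm:main} we assume that $\theta=0$ and $\sigma=1$. Expectations are taken under $\nu$. With $|w|_\Sigma=\sqrt{w^\top\Sigma w}$, we have
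\begin{equation}\label{eq:norms}
|w|_\Sigma\le\|w\|_q\qquad\text{and}\qquad|w|_\Sigma\le\sqrt\kappa\,\|w\|_2 .
\end{equation}

\begin{proof}[Proof Sketch of Theorem~\ref{thm:main}]
It suffices to bound from below the boundary measure of a spread set of measure $\alpha\le1/2$. We smooth its indicator with the Ornstein--Uhlenbeck semigroup. Hypercontractivity, applied to each partial derivative separately, gains a power of $N$. This power absorbs the factor $\kappa$, which is why $\kappa$ does not enter the leading constant. If $\alpha$ is polynomially small in $N$, the smoothed indicator becomes nearly constant earlier than it would for a half space, and Bobkov's inequality converts the time saved into boundary measure (Proposition~\ref{prop:small}). For larger $\alpha$, Lipschitz functions of the smoothed indicator have almost no Hermite coefficients of low positive degree. We convert this spectral gap into boundary measure by a Buser-type argument that is sharp for small sets (Proposition~\ref{prop:large}).
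\end{proof}

\subsection{Standard Tools}

Let $P_sf(x)=\int f(e^{-s}x+\sqrt{1-e^{-2s}}\,z)\,d\nu(z)$. Let $Q_j$ be the orthogonal projection of $L^2(\nu)$ onto the Hermite polynomials of degree $j$. Both act coordinatewise on vector fields. The following facts are the usual ones for the standard Gaussian measure, after the change of variables $x\mapsto\Sigma^{1/2}x$.

\begin{lemma}\label{lem:ou}
Let $f:\RR^n\to[0,1]$ be measurable, let $g$ be Lipschitz, and let $s,r>0$.
\begin{enumerate}
\item[(i)] $\nabla P_sg=e^{-s}P_s\nabla g$, and $|\nabla P_sf|_\Sigma\le U(P_sf)/\sqrt{2s}$ \citep{bl}.
\item[(ii)] If $f$ is Lipschitz, then $U(P_sf)\le P_sU(f)+\sqrt{1-e^{-2s}}\,P_s|\nabla f|_\Sigma$ \citep{bobkov,bl}.
\item[(iii)] $\|P_s\phi\|_{L^{1+r}}\le\|\phi\|_{L^{1+re^{-2s}}}$ for every measurable $\phi$ \citep{nelson}.
\item[(iv)] $\EE|g-\EE g|\le2\,\EE|\nabla g|_\Sigma$ \citep{pisier}.
\item[(v)] $P_s=\sum_je^{-js}Q_j$, $\ \nabla Q_jg=Q_{j-1}\nabla g$, and $\EE|\nabla Q_jg|_\Sigma^2=j\,\EE(Q_jg)^2$.
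\end{enumerate}
\end{lemma}

Define the low-degree weight $W_\lambda(g)=\sum_{1\le j\le\lambda}\EE(Q_jg)^2$. By (v),
\begin{equation}\label{eq:gap}
\Var g\le\lambda^{-1}\EE|\nabla g|_\Sigma^2+W_\lambda(g).
\end{equation}

\begin{lemma}\label{lem:omega}
Let $\omega(y)=e^yU(e^{-y})$ for $y\ge0$. Then $\omega$ is nondecreasing, $\omega(y)^2/y\to2$ as $y\to\infty$, and
\[
\omega(y+z)^2\le\omega(y)^2+2z\qquad(y,z\ge0).
\]
In particular, $\omega(z)^2\le2z$.
\end{lemma}

\begin{proof}
Write $e^{-y}=\Phi(x)$. Then $\omega=\varphi(x)/\Phi(x)$, and $U'(\Phi(x))=-x$ gives $\omega'=\omega+x$. A standard normal variable conditioned to be at most $x$ has mean $-\omega\le x$ and variance $1-\omega(\omega+x)\ge0$. Hence $\omega'\ge0$ and $\omega\omega'\le1$. Also $\omega(0)=0$. The limit follows from $\Phi(x)\sim\varphi(x)/|x|$ as $x\to-\infty$.
\end{proof}

\subsection{Smoothing a Spread Set}

The next definition expresses that a set has boundary measure at most $B$, of which each coordinate carries at most $B/N$. When $p=\infty$, powers with exponent $1/p$ are read as $1$.

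\begin{definition}
A Lipschitz function $f:\RR^n\to[0,1]$ is \emph{$(B,N)$-admissible} if there are functions $\mu_1,\dots,\mu_n\ge0$, with sum $m$, such that
\[
|\partial_if|\le\mu_i^{1/q}m^{1/p}\ \text{ a.e.},\qquad\EE m\le B,\qquad\EE\mu_i\le B/N\quad\text{for all }i.
\]
A set $\cA$ is \emph{$(B,N)$-admissible} if $\ind_\cA$ is an almost everywhere limit of such functions.
\end{definition}

An admissible function satisfies $|\nabla f|_\Sigma\le\|\nabla f\|_q\le m$. The complement of an admissible set is admissible with the same parameters.

\begin{lemma}\label{lem:smooth}
Let $\cA$ be $(B,N)$-admissible with $B>0$, and let $u_s=P_s\ind_\cA$ for $s>0$. Then
\begin{equation}\label{eq:basic}
\EE\,U(u_s)\le\sqrt{1-e^{-2s}}\,B,\qquad\EE|\nabla u_s|_\Sigma\le B,\qquad U(\nu(\cA))\le B .
\end{equation}
Moreover, let $g=G(u_s)$, where $G$ is $1$-Lipschitz, and let $0<r<1-2/p$ and $L,\lambda,t>0$. Then
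\begin{equation}\label{eq:L2}
W_\lambda(g)\le\frac{2B}{sL}+2\kappa\,e^{2\lambda\artanh r}L^{1-r}B^{1+r}N^{-r}.
\end{equation}
Finally, put $\beta=(1-e^{-2t})/(1+re^{-2t})$ and $\Theta=(L/B)^{1-\beta}N^{-\beta}$. If $\Theta\le1$, then
\begin{equation}\label{eq:L1}
\EE|P_tg-\EE g|\le2e^{-t}B\Big(\frac1{\sqrt s\,L}+\sqrt{\kappa\,\Theta^{r}}\Big).
\end{equation}
\end{lemma}

\begin{proof}
If functions $f$ with values in $[0,1]$ converge almost everywhere to $\ind_\cA$, then $P_sf\to u_s$ and $\nabla P_sf\to\nabla u_s$ pointwise and boundedly, and $\EE\,U(f)\to0$. The first two bounds in \eqref{eq:basic} therefore follow from Lemma~\ref{lem:ou}(ii) and (i). The third follows from the first as $s\to\infty$. By the same convergence, it suffices to prove \eqref{eq:L2} and \eqref{eq:L1} for $g=G(P_sf)$, where $f$ is an admissible function.

\emph{Truncation.} Put
\[
Z=P_sm,\qquad w=\ind_{\{Z\le L\}}\nabla g,\qquad\xi_i=\ind_{\{Z\le L\}}P_s\mu_i .
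\]
H\"older's inequality gives $|\partial_ig|\le P_s|\partial_if|\le(P_s\mu_i)^{1/q}Z^{1/p}$. Hence
\begin{equation}\label{eq:xi}
|w_i|\le\xi_i^{1/q}\min\{Z,L\}^{1/p},\qquad0\le\xi_i\le L,\qquad\EE\xi_i\le B/N,\qquad\sum_i\EE\xi_i\le B .
\end{equation}
We have $|\nabla g|_\Sigma\le s^{-1/2}$ by Lemma~\ref{lem:ou}(i), and $\nu(Z>L)\le B/L$. Therefore
\begin{equation}\label{eq:trunc}
\EE|\nabla g-w|_\Sigma\le\frac{B}{\sqrt s\,L},\qquad\EE|\nabla g-w|_\Sigma^2\le\frac B{sL}.
\end{equation}

\emph{Proof of \eqref{eq:L2}.} Let $Q=\sum_{j\le\lambda}Q_j$ and $t_0=\artanh r$. By Lemma~\ref{lem:ou}(v), \eqref{eq:norms} and \eqref{eq:trunc},
\[
W_\lambda(g)\le\EE|Q\nabla g|_\Sigma^2\le\frac{2B}{sL}+2\kappa\sum_i\EE(Qw_i)^2\le\frac{2B}{sL}+2\kappa e^{2\lambda t_0}\sum_i\EE(P_{t_0}w_i)^2 .
\]
Let $b=1+e^{-2t_0}=2/(1+r)$. The assumption $r<1-2/p$ says that $b>q$. By \eqref{eq:xi}, $|w_i|/L\le(\xi_i/L)^{1/q}\le1$, so $|w_i|^b\le L^{b-1}\xi_i$. Hypercontractivity now gives
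\[
\sum_i\EE(P_{t_0}w_i)^2\le\sum_i\big(\EE|w_i|^b\big)^{2/b}\le L^{1-r}\sum_i(\EE\xi_i)^{1+r}\le L^{1-r}B^{1+r}N^{-r}.
\]

\emph{Proof of \eqref{eq:L1}.} By Lemma~\ref{lem:ou}(iv) and (i), \eqref{eq:norms} and \eqref{eq:trunc},
\begin{equation}\label{eq:L1a}
\EE|P_tg-\EE g|\le2e^{-t}\Big(\frac B{\sqrt s\,L}+\sqrt\kappa\,\EE\|P_tw\|_2\Big).
\end{equation}
Let $S=\sum_i(P_t\xi_i)^{1+r}$. H\"older's inequality gives $|P_tw_i|\le(P_t\xi_i)^{1/q}(P_tZ)^{1/p}$. Since $q(1+r)\le2$, we have pointwise
\[
\|P_tw\|_2\le\|P_tw\|_{q(1+r)}\le(P_tZ)^{1/p}S^{1/(q(1+r))}.
\]
The inequalities of H\"older and Jensen then give $\EE\|P_tw\|_2\le B^{1/p}(\EE S)^{1/(q(1+r))}$. Next, apply Lemma~\ref{lem:ou}(iii) to $\xi_i/L\in[0,1]$, and note that $(1+r)/(1+re^{-2t})=1+r\beta$. This yields
\[
\EE S\le L^{1+r}\sum_i\Big(\frac{\EE\xi_i}L\Big)^{1+r\beta}\le L^rB\Big(\frac B{NL}\Big)^{r\beta}=B^{1+r}\Theta^r .
\]
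Thus $\EE\|P_tw\|_2\le B\,\Theta^{r/(q(1+r))}\le B\,\Theta^{r/2}$, where the last step uses $\Theta\le1$. Substituting in \eqref{eq:L1a} proves \eqref{eq:L1}.
\end{proof}

In the next two subsections, ``large $N$'' and $o(\cdot)$ refer to $N\to\infty$ with the stated parameters fixed. All such estimates are uniform in $n$, $\Sigma$, $\cA$, $B$ and $\alpha$.

\subsection{Sets of Polynomially Small Measure}

\begin{proposition}\label{prop:small}
Fix $0<r<1-2/p$, $\delta>0$, $\gamma>0$ and $0<c<c'<1$ such that
\begin{equation}\label{eq:condsmall}
\gamma<r\chi,\qquad\text{where }\chi=\frac{\delta}{\delta+2c'}\big(1-(1+r)c'\big).
\end{equation}
Let $N$ be large and $\kappa\le N^\gamma$. If $\cA$ is $(B,N)$-admissible and has measure $\alpha=e^{-y}\in(0,N^{-\delta}]$, then
\[
(B/\alpha)^2\ge\omega(y)^2+2c\log N .
\]
\end{proposition}

\begin{proof}
Let $H=c'\log N$, so that $H/y\le c'/\delta$. Since $\omega(y)^2\le2y$, we may assume that $(B/\alpha)^2\le2(y+H)$. By \eqref{eq:basic}, $B\ge\alpha\,\omega(y)\ge\alpha$ for large $N$. Fix constants $s,\zeta>0$ so small that
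\[
c'':=\frac{c'e^{-2s}}{1+2s/\delta}>c\qquad\text{and}\qquad r(\chi-\zeta)-\gamma\ge2\zeta .
\]
Define $t$ by $e^{-2t}=H/(y+H)$, and put $v=u_{s+t}/\alpha$. Then $\EE v=1$.

\emph{Step 1: $v$ is close to $1$.} We use \eqref{eq:L1} with $G$ the identity and $L=N^\zeta$. Here
\[
\beta=\frac y{y+(1+r)H}\ge\frac\delta{\delta+2c'},\qquad(1-\beta)y=\beta(1+r)H .
\]
As $B\ge e^{-y}$, we obtain $\Theta\le L\,e^{\beta(1+r)H}N^{-\beta}\le N^{\zeta-\chi}\le1$, and so $\kappa\Theta^r\le N^{-2\zeta}$. Also $e^{-t}B\le\alpha\sqrt{2H}$. Therefore
\[
\EE|v-1|\le2\sqrt{2H}\,(1+s^{-1/2})\,N^{-\zeta}.
\]

\emph{Step 2: $v$ has bounded entropy.} By hypercontractivity, $\|u_{s+t}\|_{L^2}\le\alpha^{1/(1+e^{-2t})}$. Hence $\EE v^2\le\exp(2ye^{-2t})\le e^{2H}\le N^2$. If $1\le v\le N^4$, then
\[
v\log v\le(v-1)(1+\log v)\le(v-1)(1+4\log N).
\]
If $v>N^4$, then $v\log v\le v^{3/2}\le v^2/N^2$. With Step 1, this gives $\EE[v\log_+v]\le2$ for large $N$.

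\emph{Step 3: Bobkov's inequality.} Write $\omega_0=\omega(y)$. For $0\le z\le y$, Lemma~\ref{lem:omega} gives
\[
\omega(y-z)\ge\omega(y-z)^2/\omega_0\ge\omega_0-2z/\omega_0 .
\]
For $z\le0$ we have $\omega(y-z)\ge\omega_0$. Since $U(u_{s+t})=\alpha v\,\omega(y-\log v)$, Step 2 implies that $\EE\,U(u_{s+t})\ge\alpha(\omega_0-4/\omega_0)$, which is positive for large $N$. Moreover,
\[
\frac1{1-e^{-2(s+t)}}=1+\frac{e^{-2s}H}{y+(1-e^{-2s})H}\ge1+\frac{c''\log N}y .
\]
The first bound in \eqref{eq:basic} now yields
\[
(B/\alpha)^2\ge(\omega_0^2-8)\Big(1+\frac{c''\log N}y\Big)\ge\omega_0^2+\frac{\omega_0^2}y\,c''\log N-8(1+1/\delta).
\]
Since $y\ge\delta\log N$, the ratio $\omega_0^2/y$ tends to $2$ uniformly. As $c''>c$, the claim follows.
\end{proof}

\subsection{Sets of Larger Measure}

\begin{proposition}\label{prop:large}
Fix $0<r<1-2/p$ and $\gamma,\Lambda,\delta>0$ such that
\begin{equation}\label{eq:condlarge}
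\gamma+2\Lambda\artanh r+4\delta\le r .
\end{equation}
Let $\kappa\le N^\gamma$ and $\lambda=\Lambda\log N$. Let $\cA$ be $(B,N)$-admissible with measure $\alpha\in[N^{-\delta},1/2]$.
\begin{enumerate}
\item[(a)] If $N$ is large, then $(B/\alpha)^2\ge\lambda/25$.
\item[(b)] For every fixed $\eta\in(0,1)$ there is $\alpha_0=\alpha_0(\eta)\in(0,1/2)$ such that $(B/\alpha)^2\ge4(1-\eta)\lambda$ if $\alpha\le\alpha_0$ and $N$ is large.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume that $\lambda\ge1$ and $B\le2\alpha\sqrt\lambda\le\sqrt\lambda$. Let $M\ge1$ be a constant chosen below, and put $s=M/\lambda$ and $u=u_s$. Apply \eqref{eq:L2} with $L=N^{2\delta}$. By \eqref{eq:condlarge}, its right side is at most $4\lambda^{3/2}N^{-2\delta}=o(\alpha)$. After rescaling $G$, we conclude that
\begin{equation}\label{eq:low}
W_\lambda(G(u))=o(\alpha)\quad\text{for every fixed Lipschitz function }G.
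\end{equation}
The operator $P_s$ multiplies each Hermite component of degree above $\lambda$ by at most $e^{-M}$. So \eqref{eq:low} and \eqref{eq:basic} give
\begin{equation}\label{eq:varu}
\Var u\le e^{-2M}\alpha(1-\alpha)+o(\alpha),\qquad\EE\,U(u)\le\sqrt{2s}\,B\le2\sqrt{2M}\,\alpha .
\end{equation}

(a) Take $M=1$. Then $\EE[u(1-u)]=\alpha(1-\alpha)-\Var u\ge0.4\,\alpha$ for large $N$. Concavity gives $U(x)\ge2U(\frac12)\min\{x,1-x\}\ge\frac34x(1-x)$. Hence $\sqrt{2/\lambda}\,B\ge\EE\,U(u)\ge0.3\,\alpha$, which proves (a).

(b) Choose $\tau\in(0,1/4)$ so that $(1-\tau)^3(2-\tau)^2(1-4\tau)^2>4(1-\eta)$. Let $\psi(x)=\int_0^xU(z)^{-1/2}\,dz$. For fixed $z\in(0,1)$, Lemma~\ref{lem:omega} shows that $U(x)/U(zx)\to1/z$ as $x\to0$. By Fatou's lemma,
\[
\liminf_{x\to0}\frac{\psi(x)\sqrt{U(x)}}x=\liminf_{x\to0}\int_0^1\sqrt{\frac{U(x)}{U(zx)}}\,dz\ge2 .
\]
Also $x/U(x)$ is nondecreasing and tends to $0$ as $x\to0$. We can therefore choose, in this order, constants that depend only on $\tau$:
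\begin{itemize}
\item $x_2\in(0,1/2)$ such that $\psi(x)\sqrt{U(x)}\ge(2-\tau)x$ on $(0,x_2]$;
\item $M\ge1$ such that $e^{-2M}\le\tau x_2$;
\item $x_1\in(0,x_2)$ such that $2\sqrt{2M}\,x_1/U(x_1)\le\tau$;
\item $x_0\in(0,x_1)$ such that $\psi(x_0)\le\tau\psi(x_1)$.
\end{itemize}
Set $\alpha_0=\tau x_0$ and $g=\big(\psi(\min\{u,x_2\})-\psi(x_0)\big)_+$. This is a fixed Lipschitz function of $u$. We estimate $\EE[g\sqrt{U(u)}]$ from both sides.

\emph{Upper bound.} By Lemma~\ref{lem:ou}(i) and \eqref{eq:basic},
\[
\EE|\nabla g|_\Sigma^2\le\EE\frac{|\nabla u|_\Sigma^2}{U(u)}\le\frac{\EE|\nabla u|_\Sigma}{\sqrt{2s}}\le\frac B{\sqrt{2s}} .
\]
The function $g$ vanishes outside $\{u>x_0\}$, a set of measure at most $\alpha/x_0\le\tau$. Hence $(\EE g)^2\le\tau\,\EE g^2$. Now \eqref{eq:gap} and \eqref{eq:low} give
\[
(1-\tau)\,\EE g^2\le\frac B{\lambda\sqrt{2s}}+o(\alpha).
\]
Multiply this by the bound on $\EE\,U(u)$ in \eqref{eq:varu}. The factors $\sqrt{2s}$ cancel, and the Cauchy--Schwarz inequality yields
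\begin{equation}\label{eq:upper}
(1-\tau)\big(\EE[g\sqrt{U(u)}]\big)^2\le B^2/\lambda+o(\alpha^2).
\end{equation}

\emph{Lower bound.} By \eqref{eq:varu}, for large $N$,
\[
\EE[u\,\ind_{\{u<x_1\}}]\le\frac{x_1}{U(x_1)}\EE\,U(u)\le\tau\alpha,
\qquad
\EE[u\,\ind_{\{u>x_2\}}]\le\frac{\alpha^2+\Var u}{x_2}\le3\tau\alpha .
\]
On $\{x_1\le u\le x_2\}$ we have $g\sqrt{U(u)}\ge(1-\tau)(2-\tau)u$. Since $\EE u=\alpha$, it follows that
\[
\EE[g\sqrt{U(u)}]\ge(1-\tau)(2-\tau)(1-4\tau)\,\alpha .
\]
Together with \eqref{eq:upper} and the choice of $\tau$, this proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Complete Proof of Theorem~\ref{thm:main}]
We first show that in each case of the theorem, a $(B,N)$-admissible set of measure $\alpha=e^{-y}\in(0,1/2]$ satisfies
\begin{equation}\label{eq:goal}
(B/\alpha)^2\ge\omega(y)^2+2\log k,
\end{equation}
where in case (b) we also assume that $\alpha\le\alpha_0$. For $k=1$, this is the last bound in \eqref{eq:basic}.

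For (a), choose $r\in(\gamma,1-2/p)$ and set
\[
\Lambda=\frac{r-\gamma}{4\artanh r},\qquad\delta=\min\Big\{\frac{r-\gamma}8,\frac\Lambda{100}\Big\}.
\]
Then \eqref{eq:condlarge} holds. Since $\chi\to1$ as $c'\to0$, we can choose $c'\in(0,\delta]$ satisfying \eqref{eq:condsmall}. Let $c=c'/2$ and $k=N^c$. If $y\ge\delta\log N$, then \eqref{eq:goal} is Proposition~\ref{prop:small}. Otherwise $\omega(y)^2+2\log k\le4\delta\log N\le\lambda/25$, and Proposition~\ref{prop:large}(a) applies.

For (b), let $\Lambda=(1-\eta/4)/2$. Choose $0<r<\min\{\eta/2,\,1-2/p\}$ so small that $r^2+2\Lambda\artanh r<r$. Then choose $\delta\in(0,\eta/2]$ with $r^2+2\Lambda\artanh r+4\delta\le r$. Let $c=1-\eta$ and $c'=1-\eta/2$. We have $(1+r)c'<1$, so $\chi>0$. Both \eqref{eq:condsmall} and \eqref{eq:condlarge} then hold with $\gamma=\gamma_0:=\min\{r^2,r\chi/2\}$. Let $k=N^{1-\eta}$. If $y\ge\delta\log N$, then \eqref{eq:goal} is again Proposition~\ref{prop:small}. Otherwise we use Proposition~\ref{prop:large}(b) with $\eta/4$ in place of $\eta$, which determines $\alpha_0$ and gives
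\[
(B/\alpha)^2\ge2(1-\eta/4)^2\log N\ge2\delta\log N+2(1-\eta)\log N\ge\omega(y)^2+2\log k .
\]
This proves \eqref{eq:goal}.

By Lemma~\ref{lem:omega}, \eqref{eq:goal} implies that $B\ge\alpha\,\omega(y+\log k)=k\,U(\alpha/k)$. Passing to the complement if necessary, we see that an admissible set of measure $a\in(0,1)$ satisfies
\begin{equation}\label{eq:profile}
B\ge k\,U\big(\min\{a,1-a\}/k\big),
\end{equation}
provided in case (b) that $\min\{a,1-a\}\le\alpha_0$.

It remains to integrate. Let $a(t)=\nu(d\le t)$. The gradient of a Lipschitz function vanishes almost everywhere on each level set, so \eqref{eq:eikonal} shows that $\{d=t\}$ is null for $t>0$. Since $\{d<t\}\subseteq\cE_t\subseteq\{d\le t\}$, we have $a(t)=\nu(\cE_t)$ for $t>0$. Also $a(0)\ge\nu(\cE)$. We may assume that $\nu(\cE)>0$ and $a(\epsilon)<1$.

Let $t\in(0,\epsilon)$ be a point where $a$ is differentiable, and let $B>a'(t)$. For small $\tau>0$, put
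\[
f_\tau=\min\{1,(t+\tau-d)_+/\tau\},\qquad\mu_i=\tau^{-1}\ind_{\{t<d<t+\tau\}}|\partial_id|^q .
\]
By \eqref{eq:eikonal}, $m=\tau^{-1}\ind_{\{t<d<t+\tau\}}$ and $|\partial_if_\tau|=\mu_i^{1/q}m^{1/p}$ almost everywhere. For small $\tau$ we have $\EE m\le B$, and Definition~\ref{def:spread} gives $\EE\mu_i\le B/N$. Since $f_\tau\to\ind_{\{d\le t\}}$, the set $\{d\le t\}$ is $(B,N)$-admissible. In case (b), the hypothesis ensures that $\min\{a(t),1-a(t)\}\le\alpha_0$. Applying \eqref{eq:profile} and letting $B\downarrow a'(t)$, we obtain
\[
a'(t)\ge k\,U\big(\min\{a(t),1-a(t)\}/k\big)=\Phi_k'\big(\Phi_k^{-1}(a(t))\big).
\]
The nondecreasing function $\Phi_k^{-1}\circ a$ thus has derivative at least $1$ almost everywhere on $(0,\epsilon)$. Hence $\Phi_k^{-1}(a(\epsilon))\ge\Phi_k^{-1}(a(0))+\epsilon$, which gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of the Claims in Remark~\ref{rem:opt}}\label{app:opt}

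We no longer assume that $\sigma=1$. The first claim rests on the following construction. The monotonicity used in its proof is known from \citet{cck}.

\begin{lemma}\label{lem:orbit}
Let $\Gamma$ be a group of $K$ coordinate permutations that preserves $\nu$, and let $0<\alpha<1$. If $R_K(\alpha,\epsilon/\sigma)\le1/2$ or $\alpha\ge1/2$, then some $\Gamma$-invariant set $\cE$ of measure $\alpha$ satisfies $\nu(\cE_\epsilon)\le R_K(\alpha,\epsilon/\sigma)$.
\end{lemma}

\begin{proof}
Let $w$ attain the maximum defining $\sigma$, and let $w^{(1)},w^{(2)},\dots$ be the distinct vectors in its orbit. The variables $Y_j=\langle w^{(j)},x-\theta\rangle/\sigma$ are standard normal and almost surely distinct, and there are at most $K$ of them. Their maximum $Y$ is invariant and $(1/\sigma)$-Lipschitz for $\ell_p$. Let $\rho_{jl}=\EE Y_jY_l\le1$. Since the variables $Y_l-\rho_{jl}Y_j$ are independent of $Y_j$, the density of $Y$ is $\varphi(b)D(b)$, where
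\[
D(b)=\sum_j\nu\big(Y_l-\rho_{jl}Y_j\le(1-\rho_{jl})b\text{ for all }l\ne j\big)
\]
is nondecreasing. The tail $T(b)=\nu(Y>b)$ therefore satisfies $T(b)\ge D(b)\Phi(-b)$. The union bound gives $T(b)\le K\Phi(-b)$. Because $U(x)/x$ is nonincreasing, for almost every $b$,
\[
-T'(b)=\varphi(b)D(b)\le T(b)\,\frac{U(\Phi(-b))}{\Phi(-b)}\le K\,U\big(T(b)/K\big).
\]
Thus $b\mapsto\Phi^{-1}(T(b)/K)$ is $1$-Lipschitz.

In the first case, take $\cE=\{Y\ge b\}$ with $T(b)=\alpha$. Then
\[
\nu(\cE_\epsilon)\le T(b-\epsilon/\sigma)\le K\Phi\big(\Phi^{-1}(\alpha/K)+\epsilon/\sigma\big)=R_K(\alpha,\epsilon/\sigma).
\]
In the second case, take $\cE=\{Y\le b\}$ with $T(b)=1-\alpha$. Then
\[
1-\nu(\cE_\epsilon)\ge T(b+\epsilon/\sigma)\ge K\Phi\big(\Phi^{-1}((1-\alpha)/K)-\epsilon/\sigma\big)=1-R_K(\alpha,\epsilon/\sigma).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:opt}]
For the first claim, apply Lemma~\ref{lem:orbit} to any stationary $\nu$ and the group of $n$ translations. The resulting sets are $n$-spread, and they violate \eqref{eq:main} for every $k>n$.

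For the second claim, let $\theta=0$ and let $\Sigma$ be the all-ones matrix plus $\tau I_n$. Then $\sigma^2\le n^{2/p}+\tau$, and $\kappa\le n^{1-2/p}$ by \eqref{eq:kappa}. The half space $\cE=\{\sum_ix_i\le0\}$ is permutation invariant, hence $n$-spread. Its expansion is $\{\sum_ix_i\le\epsilon n^{1/q}\}$, and $\sum_ix_i$ has standard deviation at least $n$. So
\[
\nu(\cE_\epsilon)\le\Phi(\epsilon n^{-1/p})\le\Phi\big(\sqrt{1+\tau}\,\epsilon/\sigma\big).
\]
Take $\epsilon=\sigma$. For any $k>1$ we have $\Phi_k(1)>\Phi(1)$, so \eqref{eq:main} fails when $\tau$ is small. This argument also applies to $p=2$.

For the third claim, let $\nu$ be the standard Gaussian measure, so that $\sigma=\kappa=1$. Let $\cE=\{\max_ix_i\le b\}$ with $\Phi(b)^n=1/2$. Then $\nu(\cE_\epsilon)\le\Phi(b+\epsilon)^n$, and the derivative of this bound at $\epsilon=0$ is $(\frac12\log2+o(1))\sqrt{2\log n}$. The derivative of the right side of \eqref{eq:main} at $\epsilon=0$ is $\frac12\omega(\log2k)$. By Lemma~\ref{lem:omega}, \eqref{eq:main} forces $\log k\le((\log2)^2+o(1))\log n$.
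\end{proof}

\section{Proofs of the Results in Section~\ref{sec:inv}}\label{app:inv}

\begin{proof}[Proof of Theorem~\ref{thm:inv}]
Let $\cE$ be invariant with $\nu(\cE)\ge\alpha$. It is $n$-spread at all distances.

(a) Theorem~\ref{thm:main}(a) gives $\nu(\cE_\epsilon)\ge R_k(\alpha,\epsilon/\sigma)$ with $k=n^c$. By \eqref{eq:ode} and Lemma~\ref{lem:omega}, the function $a(t)=R_k(\alpha,t)$ satisfies
\[
a'\ge\omega(\log k)\,a(1-a)\ge c_1\sqrt{\log n}\;a(1-a).
\]
Hence $1-a(t)\le(1-a(t))/a(t)\le\alpha^{-1}\exp(-c_1t\sqrt{\log n})$. Take $t=\epsilon/\sigma$.

(b) The upper bound is Lemma~\ref{lem:orbit}. For the lower bound, Theorem~\ref{thm:main}(b) applies if $\alpha\ge1-\alpha_0$ or $\nu(\cE_\epsilon)\le\alpha_0$. In the remaining case,
\[
\nu(\cE_\epsilon)>\alpha_0\ge R_n(\alpha,\epsilon/\sigma)\ge R_{n^{1-\eta}}(\alpha,\epsilon/\sigma).\qedhere
\]
\end{proof}

\end{document}
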